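\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vp}{\boldsymbol p}
\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1\,\|\,#2\right)}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fz}{\mathfrak z}
\newcommand{\cSh}{c_{\mathrm{Sh}}}
\newcommand{\cex}{c_{\mathrm{ex}}}
\newcommand{\czero}{c_{\mathrm{ex},0}}
\newcommand{\cone}{c_{\mathrm{ex},1}}
\newcommand{\Sweep}{{\tt Sweep}}
\newcommand{\Repair}{{\tt Repair}}

\begin{document}

\title{Noisy group testing via a sliding window}
\author{Claude}
\date{Autonomous unpublished manuscript}

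\begin{abstract}
Suppose that $k\sim n^\theta$ out of $n$ individuals are infected and that the result of every pooled test passes through a binary channel. Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch proved that non-adaptive tests and polynomial time decoding achieve approximate recovery at the capacity of the channel, and exact recovery at their lower bound for the constant column design. We give a short, self-contained proof of both theorems, for every channel and every $0<\theta<1$. The test design consists of independent copies of a single banded random layer and needs no seed. The decoder compares log-likelihood ratios with one threshold. The sharp constants come from Markov's inequality and one differentiation.
\hfill{\em MSc: 05C80, 62B10, 68P30, 68R05}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In group testing~\cite{Dorfman} we look for an unknown set $V_1$ of $k=\lceil n^\theta\rceil$ infected individuals in a population $[n]=\{1,\ldots,n\}$, where $0<\theta<1$. A test is a subset of the population. Its \emph{actual} result is $1$ if it meets $V_1$ and $0$ otherwise. We only get to see a \emph{displayed} result: independently for each test, the actual result $i$ is displayed as $r$ with probability $p_{ir}$. All tests have to be chosen in advance. The number $k$ and the channel $\vp=(p_{00},p_{01},p_{10},p_{11})$ are known. As usual we assume $p_{11}>p_{01}$. Entries of $\vp$ may vanish.

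The two main algorithmic theorems of Coja-Oghlan et al.~\cite{Noisy} provide test designs and efficient decoders for approximate and for exact recovery in this model. Their proof starts from a spatially coupled design with a seed, which is diagnosed by a separate algorithm. It proceeds through concentration estimates for several classes of tests, two constrained large deviations problems and the evaluation of the resulting integrals. Exact recovery additionally requires the construction of a threshold function.

We keep the overall plan of~\cite{Noisy}, namely to diagnose the population from left to right and then to correct the few mistakes. But we change the design and the decision rule so that the steps just listed are no longer needed.
\begin{itemize}
\item The design consists of independent layers, and every individual joins one test per layer. Hence, given $V_1$, each score that we analyse is a sum of i.i.d.\ terms. It suffices to understand a single test.
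\item The individuals sit on a line rather than on a ring. The ends of the line only help, so there is no seed.
\item We threshold the full log-likelihood ratio. Its exponential moment for a healthy individual is essentially one, so Markov's inequality replaces the large deviations problems.
\item We pass from the exact recovery threshold to a dual condition. This shows that the same weights and the same threshold also serve for the correction step.
\end{itemize}
Apart from textbook facts, the only result that we quote is Hoeffding's inequality.

\subsection{Approximate recovery}
Write $h(z)=-z\ln z-(1-z)\ln(1-z)$ and $\KL yz=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z}$. For $t\geq0$ and $r\in\{0,1\}$ let
\begin{equation}\label{eqI}
q_r(t)=e^{-t}p_{0r}+(1-e^{-t})p_{1r},\qquad
I(t)=h(q_1(t))-e^{-t}h(p_{01})-(1-e^{-t})h(p_{11}).
\end{equation}
Thus, $I(t)$ is the mutual information between the actual and the displayed result of a test that is actually negative with probability $e^{-t}$. The capacity of the channel is $1/\cSh=\max_{d>0}I(d)$.\footnote{This agrees with the closed formula \cite[(1.3)]{Noisy}. Indeed, with $\phi=(h(p_{00})-h(p_{10}))/(p_{00}-p_{10})$ we have $I=h(q_0)-h(p_{10})-\phi\cdot(q_0-p_{10})$. This concave function of $q_0\in(p_{10},p_{00})$ attains its maximum where $h'(q_0)=\phi$, i.e.\ at $q_0=(1-\tanh(\phi/2))/2$, and the maximum equals $\KL{p_{10}}{q_0}$.}

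\begin{theorem}[{\cite[Theorem~1.1]{Noisy}}]\label{thm_apx}
Fix $\vp$, $0<\theta<1$ and $\eps>0$. For all large enough $n$ there are a randomised design with at most $(1+\eps)\cSh k\ln(n/k)$ tests and a deterministic polynomial time algorithm whose output $T\subseteq[n]$ satisfies
$$\pr\left[|T\triangle V_1|<\eps k\right]>1-\eps.$$
\end{theorem}

Our algorithm takes $O(n\ln n)$ operations and makes only $k^{1-\Omega(1)}$ mistakes with high probability.

\subsection{Exact recovery}
We recall the threshold from \cite[(1.6)--(1.11)]{Noisy}. For $c,d>0$, $y,z\in[0,1]$ and $i\in\{0,1\}$ let
\begin{equation}\label{eqJ}
\kappa=cd(1-\theta),\qquad J_i(y,z)=\KL y{e^{-d}}+y\KL z{p_{i1}},\qquad
\cY_c=\left\{y\in[0,1]:\kappa\KL y{e^{-d}}<\theta\right\}.
\end{equation}
Set
$$\czero(d,\theta)=\begin{cases}
\inf\{c>0:\inf_{y\in\cY_c}\kappa J_1(y,p_{01})\geq\theta\}&\mbox{if }p_{11}<1,\\
\inf\{c>0:0\notin\cY_c\}&\mbox{if }p_{11}=1.\end{cases}$$
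Suppose that $c>\czero(d,\theta)$ and $y\in\cY_c$. If $p_{11}<1$, let $\fz_c(y)$ be the unique $z\in[p_{01},p_{11}]$ with $\kappa J_1(y,z)=\theta$. If $p_{11}=1$, let $\fz_c(y)=1$. Then define
\begin{align}
\cone(d,\theta)&=\begin{cases}
\inf\{c>\czero(d,\theta):\inf_{y\in\cY_c}\kappa J_0(y,\fz_c(y))\geq1\}&\mbox{if }p_{01}>0,\\
\czero(d,\theta)&\mbox{if }p_{01}=0,\end{cases}\label{eqcone}\\
\cex(\theta)&=\inf_{d>0}\max\{\cone(d,\theta),1/I(d)\}.\nonumber
\end{align}
The quantity $1/I(d)$ is called $c_{\mathrm{ex},2}(d)$ in \cite{Noisy}.

\begin{theorem}[{\cite[Theorem~1.3]{Noisy}}]\label{thm_ex}
Fix $\vp$, $0<\theta<1$ and $\eps>0$. For all large enough $n$ there are a randomised design with at most $(1+\eps)\cex(\theta)k\ln(n/k)$ tests and a deterministic polynomial time algorithm whose output $T\subseteq[n]$ satisfies
$$\pr\left[T=V_1\right]>1-\eps.$$
\end{theorem}

Here our algorithm takes $O(n\ln^2n)$ operations. Both theorems assert the existence of a design and a decoder, and ours differ from those of \cite{Noisy}. That article also contains lower bounds, for approximate recovery on arbitrary designs and for exact recovery on the constant column design \cite[Theorems~1.2 and~1.4]{Noisy}. We neither use nor reprove them.

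\subsection{Related work}
The monograph of Aldridge, Johnson and Scarlett~\cite{AJS} covers the general background. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{Opt} brought spatial coupling to noiseless group testing, and \cite{Noisy} extended their approach to arbitrary binary noise. We owe three ideas to these two articles: diagnosing along a coupled design, first analysing scores evaluated at the true infected set, and controlling mistakes through expansion. Moreover, our weights \eqref{eqf} are a continuous version of those that \cite{Noisy} derives from Belief Propagation. For symmetric noise, Chen and Scarlett~\cite{CS} determined the exact recovery threshold of the near-constant column design, without an efficient decoder.

Recently Coja-Oghlan, van der Hofstad, Krieg, M\"uller, Riddlesden and Scheftelowitsch~\cite{Threshold} simplified the analysis of spatial coupling in the setting of noiseless threshold group testing. They replace weighted sums by a separate check on the number of tests of each type, and they retain the seed and the compartments. Their theorem does not cover noisy tests. We go the opposite way and use a single weighted sum, because a likelihood ratio comes with a tail bound for free.

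The remaining ingredients have precedents as well. Coupled chains with open ends are standard in coding theory~\cite{FZ,KRU}, and staggering users so that successive decoding gives each the same rate goes back at least to Foschini's diagonal layering~\cite{Foschini}. Uncoupled designs made of independent layers appear, for instance, in~\cite{Aldridge}. Scarlett and Cevher~\cite{SC} analyse likelihood ratio thresholding of single individuals on the Bernoulli design, where it falls short of capacity by a constant factor. Our expansion argument is of the kind used for expander codes~\cite{SS}, and the tilting in Section~\ref{sec_dual} is the classical one of Chernoff~\cite{Chernoff}.

\subsection{Organisation}
Section~\ref{sec_over} presents the design and the algorithms and reduces the theorems to five propositions. We prove the three that are needed for Theorem~\ref{thm_apx} in Section~\ref{sec_apx} and the other two in Section~\ref{sec_ex}.

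\subsection{Preliminaries}
We write $\partial x$ for the set of tests that contain individual $x$, $\partial a$ for the set of members of test $a$, and $\sigma''_a$ for the displayed result of $a$. The conventions $0\ln0=0\ln\frac00=0\cdot\infty=0$ apply. Asymptotic notation and `w.h.p.' refer to $n\to\infty$ with all other parameters fixed. Error terms are uniform over individuals and tests.

\begin{lemma}[{\cite{Hoeffding}}]\label{lem_hoeffding}
Let $X$ be a sum of $N$ independent random variables with values in $[-M,M]$, or the sum of $N$ samples drawn without replacement from a finite list of numbers in $[-M,M]$. Then $\pr[|X-\ex X|\geq z]\leq2\exp(-z^2/(2NM^2))$ for all $z>0$.
\end{lemma}

Because the design may begin by relabelling the individuals at random, we can assume that $V_1$ is a uniformly random $k$-subset of $[n]$. Lemma~\ref{lem_hoeffding} and a union bound then show that w.h.p.
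\begin{equation}\label{eqbal}
\big||V_1\cap[x]|-xk/n\big|\leq k^{2/3}\qquad\mbox{for all }x\in[n].
\end{equation}
\emph{From now on we fix a set $V_1$ that satisfies \eqref{eqbal}.} All probabilities refer to the design and the noise.

\section{Overview}\label{sec_over}

\subsection{The test design}
Given constants $c,d,\xi>0$ let
$$\Delta=\lceil cd\ln(n/k)\rceil,\qquad\ell=\lceil k/d\rceil,\qquad w=\lceil\xi\ell\rceil,\qquad b(x)=\lceil x\ell/n\rceil\quad(x\in[n]).$$
The design has $\Delta$ \emph{layers}, each consisting of tests numbered $1,\ldots,\ell+w$. In every layer, every individual $x$ draws an independent uniform \emph{shift} $u\in[w]$ and joins test number $b(x)+u$. This is the whole construction. We have $\Delta=(\kappa+o(1))\ln n$ and $w=\Theta(k)$, and the number of tests is
\begin{equation}\label{eqm}
\Delta(\ell+w)=(1+\xi+o(1))\,ck\ln(n/k).
\end{equation}

If $x$ joins the test $a$ with shift $u$, we set
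\begin{equation}\label{eqt}
t(x,a)=\frac dw\min\{u,\ell-b(x)\}\in[0,du/w].
\end{equation}
Up to $o(1)$ this is the expected number of infected $y>x$ in $a$. More precisely, in Section~\ref{sec_local} we prove the following.

\begin{proposition}\label{prop_local}
Fix an individual $x$ and a layer, and condition on $x$ joining the test $a$ with shift $u$. Then the events
$$A^-=\{\mbox{$a$ contains no infected $y<x$}\},\qquad A^+=\{\mbox{$a$ contains no infected $y>x$}\}$$
are independent, $\pr[A^-]\geq e^{du/w-d}-o(1)$ and $\pr[A^+]=e^{-t(x,a)}+o(1)$.
\end{proposition}

The only global property of the design that we need is expansion. For $\gamma>0$ and $D\subseteq[n]$ let $\Gamma(D)$ be the set of all $x\in[n]$ such that more than $\gamma\Delta$ tests $a\in\partial x$ contain a member of $D\setminus\{x\}$. The next proposition is proved in Section~\ref{sec_exp}.

\begin{proposition}\label{prop_exp}
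For every $\gamma>0$ there is $\delta>0$ such that w.h.p.\ $|\Gamma(D)|\leq|D|/2$ for all $D\subseteq[n]$ with $|D|\leq\delta k$.
\end{proposition}

\subsection{Approximate recovery}\label{sec_over_apx}
Assume that $cI(d)>1$. To keep the log-likelihood ratios bounded, the decoder computes them for a slightly noisier channel $\tilde\vp$. A tilde on $q_r$, $I$ or any other function of the channel indicates that $\vp$ is replaced by $\tilde\vp$. Pick $\eta>0$ small enough and then $\tilde\vp$ close enough to $\vp$ so that
\begin{description}
\item[W1] $p_{01}<\tilde p_{01}<\tilde p_{11}<p_{11}$, and $p_{ir}\leq e^\eta\tilde p_{ir}$ for all $i,r\in\{0,1\}$,
\item[W2] $\tilde I(d)/d>1/(cd)+4\eta$.
\end{description}
Our weights and our threshold are
\begin{equation}\label{eqf}
f(t,r)=\ln\frac{\tilde p_{1r}}{\tilde q_r(t)}\qquad(t\in[0,d],\ r\in\{0,1\}),\qquad\qquad\lambda=\ln(n/k)+3\eta\Delta.
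\end{equation}
By {\bf W1} we have $f(t,0)<0<f(t,1)$ and $M=\max|f|<\infty$. We use Proposition~\ref{prop_exp} with $\gamma=\eta/(2M)$.

Given an estimate $T\subseteq[n]$ of $V_1$, define the score
$$W_x(T)=\sum_{a\in\partial x}\one\{\mbox{$a$ contains no $y\in T$ with $y<x$}\}\,f(t(x,a),\sigma''_a).$$
So we discard the tests that an earlier individual already explains, and we treat the later individuals as noise.

\begin{quote}
{\bf Algorithm \Sweep.} Start with $T=\emptyset$. For $x=1,\ldots,n$ in turn, add $x$ to $T$ if $W_x(T)>\lambda$. Return $T$.
\end{quote}

The purpose of the random shifts is that $t(x,a)$ is nearly uniform on $[0,d]$, except at the right end of the line. Thus, each individual is diagnosed early in some of its tests and late in others. As a result, every infected individual collects at least an equal share, about $I(d)/d$ per test, of the information that the tests carry.

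Call a number $z$ \emph{safe for $x$} if either $x\in V_1$ and $z>\lambda+\eta\Delta$, or $x\notin V_1$ and $z<\lambda-\eta\Delta$. In Section~\ref{sec_sweep} we prove the following.

\begin{proposition}\label{prop_sweep}
W.h.p.\ the set $B$ of all $x$ for which $W_x(V_1)$ is not safe has size at most $k^{1-\Omega(1)}$.
\end{proposition}

\begin{corollary}\label{cor_sweep}
W.h.p.\ the output $T$ of \Sweep\ satisfies $|T\triangle V_1|\leq2|B|\leq k^{1-\Omega(1)}$.
\end{corollary}
\begin{proof}
Assume that the conclusions of Propositions~\ref{prop_exp} and~\ref{prop_sweep} hold. Suppose that \Sweep\ makes more than $2|B|$ mistakes, and let $D$ consist of the first $2|B|+1$ misclassified individuals. Then $|D|\leq\delta k$ for large $n$. When \Sweep\ processes $x\in D$, all earlier mistakes lie in $D$. Hence, if $x\notin\Gamma(D)$, then
\begin{equation}\label{eqstable}
|W_x(T)-W_x(V_1)|\leq M\gamma\Delta=\eta\Delta/2.
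\end{equation}
Since $x$ is misclassified, \eqref{eqstable} forces $x\in B$. Therefore $D\subseteq B\cup\Gamma(D)$, and $|D|\leq|B|+|D|/2$. This contradicts $|D|=2|B|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_apx}]
We may assume $\eps\leq1$. Let $d$ maximise $I$, and let $\xi=\eps/3$ and $c=(1+\eps/3)\cSh$. Then $cI(d)>1$. For large $n$, \eqref{eqm} bounds the number of tests as required, and Corollary~\ref{cor_sweep} bounds the number of mistakes.

As for the running time, we store for each test the number of its members in $T$. Then evaluating a score or adding an individual takes $O(\Delta)$ operations, for a total of $O(n\ln n)$. No real arithmetic is required, because \eqref{eqstable} leaves a margin of $\eta\Delta/2$. Indeed, we may round $\lambda$ to an integer and read the weights, with error at most $\eta/4$, from a finite rational table that does not depend on $n$. Such a table exists because $f$ is uniformly continuous, and we can look up its entries because $t(x,a)/d$ is a ratio of known integers.
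\end{proof}

\subsection{Exact recovery}
Now assume in addition that $c>\cone(d,\theta)$. For $0<s<1$ let
$$\beta(s)=\sum_{r=0}^1p_{0r}^{1-s}p_{1r}^s\in[0,1],\qquad\rho(s)=1-e^{-d}(1-\beta(s)).$$
The definition \eqref{eqcone} enters the proof only through the following consequence, which we derive in Section~\ref{sec_dual}.

\begin{proposition}\label{prop_dual}
If $c>\cone(d,\theta)$, then there is $s\in(0,1)$ such that $1-s+s\theta+\kappa\ln\rho(s)<0$.
\end{proposition}

Fix such an $s$. Since $\rho(s)$ is continuous in the channel, we can choose $\eta$ and $\tilde\vp$ so that besides {\bf W1}--{\bf W2} we have
\begin{description}
\item[W3] $1-s+s\theta+\kappa(\ln\tilde\rho(s)+4\eta)<0$.
\end{description}
After \Sweep\ we have an estimate of the status of the later individuals, too. So we switch to the score
$$L_x(T)=\sum_{a\in\partial x}\one\{\mbox{$a$ contains no $y\in T$ with $y\neq x$}\}\,f(0,\sigma''_a).$$

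\begin{quote}
{\bf Algorithm \Repair.} Let $T$ be the output of \Sweep. Repeat $\lceil\log_2n\rceil$ times: replace $T$ by $\{x\in[n]:L_x(T)>\lambda\}$. Return $T$.
\end{quote}

The last proposition is proved in Section~\ref{sec_repair}.

\begin{proposition}\label{prop_repair}
W.h.p.\ $L_x(V_1)$ is safe for $x$ for every $x\in[n]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm_ex}]
Again assume $\eps\leq1$. Let $\xi=\eps/3$ and $c=(1+\eps/3)\cex(\theta)$, and pick $d$ with $c>\max\{\cone(d,\theta),1/I(d)\}$. By \eqref{eqm} the number of tests is as required for large $n$. W.h.p.\ the conclusions of Proposition~\ref{prop_exp}, Corollary~\ref{cor_sweep} and Proposition~\ref{prop_repair} hold. In particular, the set $D=T\triangle V_1$ initially has size at most $\delta k$.

For $x\notin\Gamma(D)$ we have $|L_x(T)-L_x(V_1)|\leq M\gamma\Delta=\eta\Delta/2$, so the next iteration classifies $x$ correctly. Hence, the new set of mistakes is contained in $\Gamma(D)$ and has size at most $|D|/2$. After $\lceil\log_2n\rceil$ iterations no mistake is left. Each iteration takes $O(n\Delta)$ operations, and the margin of $\eta\Delta/2$ permits the same rounding as before.
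\end{proof}

\section{Analysis of the approximate recovery algorithm}\label{sec_apx}

\subsection{Proof of Proposition~\ref{prop_local}}\label{sec_local}
The two events depend on the shifts of disjoint sets of individuals, so they are independent. An individual $y\neq x$ joins $a$ with probability $1/w$ if $b(x)+u-w\leq b(y)<b(x)+u$, and cannot join $a$ otherwise. By \eqref{eqbal} the number of infected $y$ with $b(y)\leq j$ is $dj+o(k)$ for $0\leq j\leq\ell$, and the number of infected $y\leq x$ is $d\,b(x)+o(k)$. Therefore, the numbers $N^-$ and $N^+$ of infected $y<x$ and $y>x$ that can join $a$ satisfy
$$N^-\leq d(w-u)+o(k),\qquad N^+=d\min\{u,\ell-b(x)\}+o(k)=w\,t(x,a)+o(k).$$
Since $w=\Theta(k)$, the assertion follows from $\pr[A^\pm]=(1-1/w)^{N^\pm}=e^{-N^\pm/w}+o(1)$.\qed

\subsection{Proof of Proposition~\ref{prop_exp}}\label{sec_exp}
Fix a set $R\subseteq[n]$ of size $1\leq r\leq2\delta k$ and reveal the $r\Delta$ shifts of its members one at a time. Call a step a \emph{repeat} if it selects a test that an earlier step selected. Given the past, a step is a repeat with probability at most $r/w\leq2\delta d/\xi$. Since $\Delta=\Omega(\ln n)$, for a small enough constant $\delta$ we obtain
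$$\pr\left[\mbox{$R$ has at least $\gamma r\Delta/6$ repeats}\right]\leq2^{r\Delta}(2\delta d/\xi)^{\gamma r\Delta/6}\leq n^{-2r}.$$
There are at most $n^r$ sets of size $r$, so w.h.p.\ every such $R$ has fewer than $\gamma|R|\Delta/6$ repeats. A test with $j\geq2$ members in $R$ accounts for $j-1\geq j/2$ repeats. Hence, there are fewer than $\gamma|R|\Delta/3$ pairs $(x,a)$ such that $x\in R$ and $a\in\partial x$ contains another member of $R$.

Now suppose that $|D|\leq\delta k$ and $|\Gamma(D)|>|D|/2$. Then $D\neq\emptyset$. Pick $H\subseteq\Gamma(D)$ of size $\lceil|D|/2\rceil$ and let $R=D\cup H$. Then $|R|\leq2\delta k$ and $|R|\leq3|H|$. But the members of $H$ alone supply more than $\gamma\Delta|H|\geq\gamma|R|\Delta/3$ such pairs, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop_sweep}}\label{sec_sweep}
The following identity is a continuous form of the chain rule for mutual information.

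\begin{lemma}\label{lem_chain}
We have $\displaystyle\int_0^de^{t-d}\KL{\tilde p_{11}}{\tilde q_1(t)}\,\mathrm dt=\tilde I(d)$.
\end{lemma}
\begin{proof}
Write $q=\tilde q_1(t)\in(0,1)$. Then \eqref{eqI} can be restated as
$$e^t\tilde I(t)=\KL{\tilde p_{01}}q+(e^t-1)\KL{\tilde p_{11}}q.$$
The partial derivative of the right hand side with respect to $q$ equals $\big(q-\tilde p_{01}+(e^t-1)(q-\tilde p_{11})\big)/(q(1-q))$, which vanishes at $q=\tilde q_1(t)$. Hence, $\frac{\mathrm d}{\mathrm dt}\big(e^t\tilde I(t)\big)=e^t\KL{\tilde p_{11}}{\tilde q_1(t)}$. Integrate and use $\tilde I(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_sweep}]
Fix $x$. Since the layers are i.i.d., $W_x(V_1)$ is a sum of $\Delta$ independent copies of
$$Z=\one\{A^-\}f(t,\sigma''_a)\in[-M,M],$$
where $a$ is the test of $x$ in the first layer, $u$ is its shift, and $t=t(x,a)$.

Suppose that $x\notin V_1$. Given $u$ and $A^-$, the test $a$ is actually negative if and only if $A^+$ occurs. By Proposition~\ref{prop_local} and {\bf W1} it therefore displays $r$ with probability $q_r(t)+o(1)\leq e^\eta\tilde q_r(t)+o(1)$. Consequently,
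$$\ex[e^Z\mid u,A^-]\leq e^\eta\sum_{r=0}^1\tilde q_r(t)\frac{\tilde p_{1r}}{\tilde q_r(t)}+o(1)=e^\eta+o(1).$$
Outside $A^-$ we have $e^Z=1$. Hence $\ex[e^Z]\leq e^\eta+o(1)$, and Markov's inequality yields
\begin{equation}\label{eqhealthy}
\pr[W_x(V_1)\geq\lambda-\eta\Delta]\leq\frac kn\,e^{-2\eta\Delta}(e^\eta+o(1))^\Delta=\frac kn\,e^{-\Omega(\Delta)}.
\end{equation}

Suppose that $x\in V_1$. Then $a$ displays $r$ with probability $p_{1r}$, whoever else joins it. We have
$$\sum_{r=0}^1p_{1r}f(t,r)\geq\sum_{r=0}^1\tilde p_{1r}f(t,r)=\KL{\tilde p_{11}}{\tilde q_1(t)}\geq\KL{\tilde p_{11}}{\tilde q_1(du/w)}\geq0.$$
The first inequality holds because $p_{11}>\tilde p_{11}$ and $f(t,1)>f(t,0)$. The second holds because $t\leq du/w$ and $\tilde q_1$ increases towards $\tilde p_{11}$. So Proposition~\ref{prop_local} and Lemma~\ref{lem_chain} give
$$\ex[Z]\geq\frac1w\sum_{u=1}^we^{du/w-d}\KL{\tilde p_{11}}{\tilde q_1(du/w)}-o(1)=\frac{\tilde I(d)}d-o(1).$$
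On the other hand, $\lambda+\eta\Delta\leq(1/(cd)+4\eta)\Delta$. Thus, {\bf W2} and Lemma~\ref{lem_hoeffding} show that
\begin{equation}\label{eqinfected}
\pr[W_x(V_1)\leq\lambda+\eta\Delta]\leq e^{-\Omega(\Delta)}.
\end{equation}

Summing \eqref{eqhealthy} and \eqref{eqinfected} over $x$, we obtain $\ex|B|\leq ke^{-\Omega(\Delta)}=k^{1-\Omega(1)}$. Markov's inequality completes the proof.
\end{proof}

\section{Analysis of the exact recovery algorithm}\label{sec_ex}

\subsection{Proof of Proposition~\ref{prop_dual}}\label{sec_dual}
We first unpack the definition of $\cone(d,\theta)$. Choose $c'$ with $\czero(d,\theta)<c'<c$. If $p_{01}>0$, choose it from the set whose infimum is taken in \eqref{eqcone}. Let $\kappa'=c'd(1-\theta)<\kappa$.

\begin{claim}\label{claim_cover}
For all $y,z\in[0,1]$ we have $\kappa'J_0(y,z)\geq1$ or $\kappa'J_1(y,z)\geq\theta$.
\end{claim}
\begin{proof}
Suppose that $\kappa'J_1(y,z)<\theta$. Then $y\in\cY_{c'}$. Write $\fz=\fz_{c'}(y)$.

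If $p_{11}=1$, then $y>0$, because $\cY_{c'}$ shrinks as $c'$ grows and $c'>\czero(d,\theta)$. Since $J_1(y,z)$ is finite, it follows that $z=1=\fz$. If $p_{11}<1$, then $\kappa'J_1(y,z)<\theta=\kappa'J_1(y,\fz)$. This forces $y>0$ and, as $\KL{\,\cdot\,}{p_{11}}$ decreases on $[0,p_{11}]$, also $z>\fz$.

In both cases $y>0$, $z\geq\fz\geq p_{01}$ and $z>p_{01}$. If $p_{01}=0$, we conclude that $J_0(y,z)=\infty$. Otherwise $\kappa'J_0(y,z)\geq\kappa'J_0(y,\fz)\geq1$, because $\KL{\,\cdot\,}{p_{01}}$ increases on $[p_{01},1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_dual}]
Consider the distributions $P_i=(1-e^{-d},\,e^{-d}p_{i0},\,e^{-d}p_{i1})$, $i=0,1$, on three points. Any distribution on these points has the form $\nu=(1-y,\,y(1-z),\,yz)$, and its relative entropy with respect to $P_i$ is $\KL\nu{P_i}=J_i(y,z)$. Let $\Omega$ be the common support of $P_0$ and $P_1$, which contains the first point. For $s\in[0,1]$ define
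$$Q(s)=\sum_{\omega\in\Omega}P_0(\omega)^{1-s}P_1(\omega)^s,\qquad\nu_s(\omega)=P_0(\omega)^{1-s}P_1(\omega)^s/Q(s)\quad(\omega\in\Omega).$$
Both are continuous in $s$, we have $Q(s)=\rho(s)$ for $0<s<1$, and
\begin{equation}\label{eqtilt}
(1-s)\KL{\nu_s}{P_0}+s\KL{\nu_s}{P_1}=-\ln Q(s).
\end{equation}
By Claim~\ref{claim_cover} the closed sets
$$S_0=\{s\in[0,1]:\kappa'\KL{\nu_s}{P_0}\geq1\},\qquad S_1=\{s\in[0,1]:\kappa'\KL{\nu_s}{P_1}\geq\theta\}$$
cover $[0,1]$. If $0\in S_0$, take $s=0$. Failing that, if $1\in S_1$, take $s=1$. Otherwise both sets are non-empty, so by connectedness we can take $s\in S_0\cap S_1$. In each case \eqref{eqtilt} gives $-\kappa'\ln Q(s)\geq1-s+s\theta>0$. As $\kappa>\kappa'$, we obtain $-\kappa\ln Q(s)>1-s+s\theta$. By continuity this strict inequality also holds for some $s\in(0,1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_repair}}\label{sec_repair}
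Fix $x$. In the notation of Section~\ref{sec_sweep}, $L_x(V_1)$ is a sum of $\Delta$ independent copies of
$$Z'=\one\{A^-\cap A^+\}f(0,\sigma''_a),\qquad\mbox{where }f(0,r)=\ln(\tilde p_{1r}/\tilde p_{0r}).$$
Proposition~\ref{prop_local} and \eqref{eqt} show that $\pr[A^-\cap A^+]\geq e^{-d}-o(1)$. Given $A^-\cap A^+$, the test $a$ displays $r$ with probability $p_{0r}$ if $x\notin V_1$, and with probability $p_{1r}$ if $x\in V_1$. Since $f(0,1)>f(0,0)$, condition {\bf W1} yields
$$\sum_rp_{0r}e^{sf(0,r)}\leq\sum_r\tilde p_{0r}e^{sf(0,r)}=\tilde\beta(s),\qquad
\sum_rp_{1r}e^{-(1-s)f(0,r)}\leq\sum_r\tilde p_{1r}e^{-(1-s)f(0,r)}=\tilde\beta(s).$$
As $\tilde\beta(s)\leq1$, it follows that
$$\ex\big[e^{sZ'}\big]\leq\tilde\rho(s)+o(1)\quad\mbox{if }x\notin V_1,\qquad\ex\big[e^{-(1-s)Z'}\big]\leq\tilde\rho(s)+o(1)\quad\mbox{if }x\in V_1.$$
By Markov's inequality and a union bound, the probability that $L_x(V_1)$ fails to be safe for some $x$ is at most
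$$\left(ne^{-s(\lambda-\eta\Delta)}+ke^{(1-s)(\lambda+\eta\Delta)}\right)(\tilde\rho(s)+o(1))^\Delta
\leq2n^{1-s}k^se^{4\eta\Delta}(\tilde\rho(s)+o(1))^\Delta
=n^{1-s+s\theta+\kappa(\ln\tilde\rho(s)+4\eta)+o(1)}.$$
This tends to zero by {\bf W3}.\qed

\end{document}
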